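# Near-Optimal Private Sketches for the Reverse Top-K Document Query

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cross-silo learning to rank relies on the reverse top-$K$ document query, which asks for the $K$ of $n$ documents in which a term occurs most often. Wang, Tong, Shi and Xu state a constant expected cover rate for their RTK-Sketch on Zipf counts, under a condition that makes the number of rows exponential in $n$ at any fixed width. We give a static sketch, RTK-Trie, that uses one hash function and is $\epsilon$-differentially private as a whole, with respect to one occurrence of a term. Given a public bound $H\ge K$ on the number of entries of the exact top-$K$ inverted index over a dictionary $\mathcal T$, it takes $O(H\log(2n/K)+\log|\mathcal T|)$ bits and $O(K)$ query time, both in expectation. On Zipf counts with $K$-th largest count $c_K$, its expected cover rate is $1-O(1/(\epsilon c_K))$ once $\epsilon c_K\ge4\ln(n/K)$. This order of loss is unavoidable for $\epsilon\le1$, $n\ge2K$ and $1\le\epsilon c_K\le K$. For arbitrary counts, we bound the probability of missing each document at all confidence levels at once, independently of $|\mathcal T|$. For $n\ge12K$, the size is optimal up to a constant factor and the hash seed, even without privacy.**

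## I. Introduction

In cross-silo federated learning to rank, a query held by one party has to be matched against documents held by another. Wang, Tong, Shi and Xu [1] isolated the central operation, the reverse top-$K$ document query. Their RTK-Sketch answers it with a table of $z$ rows and $w$ columns, each cell holding $\alpha K$ documents. Accuracy is measured by the cover rate, the fraction of the true top $K$ that is returned.

Their main guarantee [1, Theorem 4] assumes that documents have length $L$ and that the $i$-th largest count of the query term is $c_i=L/(iq)$. It gives a constant expected cover rate, and its proof requires

$$z\ge(1-\eta^{-2})^{-4(n-\alpha K)},\qquad \eta=\frac{(\alpha-1)\sqrt{Lw}}{2\alpha Kq}.\tag{1}$$

The authors point out that this is unreasonable for large $n$. In addition, the guarantee is limited to Zipf counts, and their privacy theorem covers a single count estimate rather than the returned identifiers.

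General tools for private histograms avoid (1), but each gives up space, time or accuracy (Table I). We design a new structure for the same query that keeps all three. Let $H\ge K$ be a public bound on the size of the inverted index with every list cut to $K$ entries. The value $\min\{nL,K|\mathcal T|\}$ is always valid. Our contributions are the following.

- **Privacy and cost.** The entire RTK-Trie is $\epsilon$-differentially private. Its expected size is $O(H\log(2n/K)+\log|\mathcal T|)$ bits and its expected query time is $O(K)$ (Theorems 1 and 2).
- **Arbitrary counts.** Let $k\le K$, $m=K-k+1$ and $0<\gamma<1$. A document is returned with probability at least $1-\gamma$ if its count exceeds $c_{k+1}$ by
$$\frac1\epsilon\Big(\ln\frac{n}{m\gamma}+3\ln\ln\frac{eK}{m\gamma}+10\Big).$$
One sketch satisfies this for all $k$ and $\gamma$ (Theorem 3 and Corollary 1).
- **Zipf counts.** In the count model of [1], the expected cover rate is $1-O(1/(\epsilon c_K))$ whenever $\epsilon c_K\ge4\ln(n/K)$ (Theorem 4).
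- **Lower bounds.** For $\epsilon\le1$ and sufficiently large $n/K$, the last condition is necessary up to a constant factor, and the loss has the optimal order when $\epsilon c_K\le K$. The leading term of the margin, including its constant, is optimal among private mechanisms whose miss probability vanishes as the margin grows. The size is optimal up to a constant factor and the hash seed (Theorems 5–7).

**TABLE I.** Pure $\epsilon$-DP solutions for documents of length at most $L$. The margin is the excess over $c_{\lceil K/2\rceil+1}$ that guarantees a fixed constant miss probability.

| Approach | Margin | Size | Query |
|---|---|---|---|
| Laplace noise [2] on all counts, top $K$ kept per term | $O(\log(2n/K)/\epsilon)$ | $K\lvert\mathcal T\rvert$ entries | $O(K)$ |
| Sparse histogram [3]–[5], grouped by term | $O(\log(n\lvert\mathcal T\rvert)/\epsilon)$ | $O(nL)$ entries | $O(K)$ |
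| Frequency oracle [6], scanned | $O(\log(2n/K)/\epsilon)$ | $O(nL+\log\lvert\mathcal T\rvert)$ words | $n$ point queries |
| RTK-Trie | $(\ln(n/K)+O(1))/\epsilon$ | $O(H\log(2n/K)+\log\lvert\mathcal T\rvert)$ bits | $O(K)$ |

Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV gives the private mechanism, Sec. V turns it into a data structure, and Sec. VI proves the lower bounds. Sec. VII concludes.

## II. Related Work

Three lines of research bear on our results.

**Top-K Retrieval.** The closest work is [1], and we know of no later improvement of its cover-rate theorem. Without privacy, top-$k$ document retrieval has optimal solutions even for substring queries [7]. PILLAR [8] hashes truncated posting lists in order to hide queries to a public corpus. The idea of keeping the maximum of colliding coordinates instead of their sum comes from the Sinnamon sketch [9]. Our compression step uses two classical ideas: distinguishing hash prefixes [10], and saving bits by storing a superset [11].

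**Private Histograms and Sketches.** Cormode et al. [3] threshold a noisy histogram and sample the surviving zero entries directly, a device we reuse. Balcer and Vadhan [4] and Kerschbaum, Lee and Wu [5] give implementations on finite computers. Under pure DP, the error of a sparse histogram must grow with the logarithm of the domain size [4]. Frequency oracles avoid this dependence for individual queries. Examples are ALP [6] and, under approximate DP, Private CountSketch [12]. They do not locate the best documents of a term without a scan.

**Private Selection and Trees.** Adding noise once and reporting the largest values is the one-shot method [13]. Lower bounds for private top-$k$ selection [14], [15] treat a setting in which one person affects many counts. Our privacy lower bounds use the group-privacy reasoning of packing arguments [16]. PrivTree [17] combines a depth-dependent threshold with a floor on the counts, so that its privacy cost is independent of the height. See [18] for a recent extension. We borrow both ingredients. Our new ingredient is to condition the noise at each level so that a whole path behaves exactly like one Laplace draw. No constant factor of the privacy budget is lost.

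## III. Problem Statement

### A. Corpus and Privacy

The dictionary is $\mathcal T=\{0,\dots,2^D-1\}$ with $D\ge1$. The document identifiers $[n]$ are public, and $1\le K<n$. A corpus assigns a count $f(t,d)\ge0$ to each term $t$ and document $d$. We allow real counts, as the Zipf model of [1] does.

**Definition 1 ($\epsilon$-DP [2]).** *Two corpora are neighbors if they differ in one entry, by at most $1$. A mechanism is $\epsilon$-DP if the probability of every output event changes by a factor of at most $e^\epsilon$ between neighbors.*

We require this of the whole sketch. The owner can then send the sketch to the querier, who runs any number of queries locally and reveals none of them.

### B. The Query and Its Cost

For a term $t$, list the documents as $d_1,\dots,d_n$ with counts $c_1\ge\dots\ge c_n$, breaking ties in any fixed way.

**Definition 2 (Reverse top-$K$ query, after [1]).** *A query for $t$ returns a set $\mathrm{Ans}(t)$ of at most $K$ documents. Its expected cover rate is $E_{CR}=\frac1K\sum_{r\le K}\Pr[d_r\in\mathrm{Ans}(t)]$.*

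A public floor $s\ge0$ lets the owner save space by disregarding small counts. Put

$$n_s(t)=|\{d:f(t,d)>s\}|,\qquad H_s=\sum_t\min\{K,n_s(t)\}.$$

The sketch takes a public parameter $H$ with $K\le H\le K|\mathcal T|$. Privacy holds for every corpus. The cost and accuracy bounds assume $H_s\le H$. The statements in Sec. I are the case $s=0$. If documents have length at most $L$, then $H_s\le nL/s$ for $s>0$, and $H_0\le nL$ for integer counts.

Queries run on a word RAM with $\Theta(D+\log n)$-bit words and the usual arithmetic and bit operations. Construction also uses exact real arithmetic and sampling.

## IV. Privacy-Preserving Release of Document Marks

Hashing the dictionary into a fixed range forces a choice. A small range causes collisions that no margin can overcome, while a large range needs a high threshold to keep the output sparse. We therefore let the fingerprint grow longer as the noisy count grows.

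### A. Preliminaries

Let $Z\sim\mathrm{Lap}(1/\epsilon)$ have density $\varphi$ and distribution function $F$. Both $\ln\varphi$ and $\ln F$ are $\epsilon$-Lipschitz, and $\ln F$ is concave. For all real $x$,

$$F(x)\le\tfrac12e^{\epsilon x},\qquad 1-F(x)\le\tfrac12e^{-\epsilon x}.\tag{2}$$

Let $h(t)=\mu t\bmod2^D$, where $\mu<2^D$ is a uniformly random odd number. This map is a bijection. The hashes of two distinct terms agree in their top $\ell$ bits with probability at most $2^{1-\ell}$ [19].

Put $\ell_0=\lceil\log_2(H/K)\rceil$ and $J=D-\ell_0$. The *nodes of level* $j\in\{0,\dots,J\}$ are the bit strings of length $\ell_0+j$. They form a binary forest under extension, and the subtree of a node includes the node itself. The *path* of $t$ consists of the prefixes $u_0(t),\dots,u_J(t)$ of $h(t)$. If $W_j$ is the number of nodes of level $j$, then

$$\frac{2^jH}K\le W_j<\frac{2^{j+1}H}K,\qquad \Pr[u_j(t)=u_j(t')]\le\frac2{W_j}\quad(t\ne t').\tag{3}$$

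For every integer $j\ge0$ define the threshold

$$\theta_j=s+\frac1\epsilon\ln\frac{n\,2^j(j+1)^2}{K}.$$

Level $j$ is responsible for the window $I_j=[\theta_j,b_j)$, where $b_j=\theta_{j+1}$ for $j<J$ and $b_J=\infty$. For $\xi\in(0,1)$ let

$$Q_j(c,\xi)=c+F^{-1}\big(\xi F(b_j-c)\big).$$

When $\xi$ is uniform, this has the law of $c+Z$ conditioned to lie below $b_j$:

$$\Pr[Q_j(c,\xi)<y]=\frac{F(y-c)}{F(b_j-c)}\qquad(y\le b_j).\tag{4}$$

By concavity of $\ln F$, the right side is nonincreasing in $c$. Hence $Q_j(c,\xi)$ is nondecreasing in $c$. We will also use the telescoping identity

$$\prod_{i=j+1}^J\frac{F(\theta_i-c)}{F(b_i-c)}=F(b_j-c).\tag{5}$$

### B. Method

The owner draws $h$ and processes each document $d$ in three steps.

- **Step 1: Aggregation.** For each node $u$, let $G(u,d)$ be the maximum of $s$ and all counts $f(t,d)$ such that the path of $t$ contains $u$.
- **Step 2: Perturbation.** For $u$ of level $j$, set $X(u,d)=Q_j(G(u,d),\xi(u,d))$, where the $\xi(u,d)$ are independent and uniform. The pair $(u,d)$ *fires* if $X(u,d)\ge\theta_j$.
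- **Step 3: Pruning.** If $(u,d)$ fires and no $(v,d)$ with $v$ a proper descendant of $u$ fires, release the *mark* $(u,d,X(u,d))$.

Theorem 2 shows how to do this without visiting every node.

### C. Theoretical Analysis of Privacy and Noise

**Theorem 1.** *For every $\epsilon>0$, releasing $h$ and all marks is $\epsilon$-DP.*

*Proof.* Fix $h$ and let the entry $f(t,d)$ change. Documents are processed independently, so only the marks of $d$ matter.

These marks occupy an antichain $M$ of nodes, with values $x_u$. A given outcome occurs exactly when $X(u,d)=x_u$ for all $u\in M$ and every node whose subtree avoids $M$ fails to fire. Proper ancestors of members of $M$ are unconstrained. The density of the outcome is therefore a product over nodes. A node $u$ of level $j$, with $G=G(u,d)$, contributes

$$\frac{\varphi(x_u-G)}{F(b_j-G)}\ \text{ if }u\in M,\qquad \frac{F(\theta_j-G)}{F(b_j-G)}\ \text{ if its subtree avoids }M,$$

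and contributes no factor otherwise.

First let $f(t,d)$ rise from $c$ to $c'$, where neither $s$ nor any other count of $d$ lies in $(c,c')$. Let $g_j$ be the maximum of $s$ and the counts in $d$ of the other terms whose paths contain $u_j(t)$. If $g_j\ge c'$, then $G(u_j(t),d)$ does not change. Otherwise $g_j\le c$, and it changes from $c$ to $c'$. Since $g_j$ is nonincreasing in $j$, the changed nodes form a final segment of the path of $t$.

The nodes of this path that contribute a factor also form a final segment, and only the first of them can belong to $M$. So the changed factors, if there are any, are those of levels $j,\dots,J$ for some $j$, and only $u_j(t)$ can be marked. By (5), their product before the change is

$$\varphi(x_{u_j(t)}-c)\quad\text{or}\quad F(\theta_j-c),$$

according to whether $u_j(t)\in M$. After the change it is the same expression with $c'$. The ratio lies in $[e^{-\epsilon(c'-c)},e^{\epsilon(c'-c)}]$.

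Any change of size at most $1$ splits into finitely many steps of this kind. Multiplying their ratios proves the theorem. □

The same identity describes the noise along a path.

**Lemma 1.** *Let $\xi_0,\dots,\xi_J$ be independent and uniform. Let $Y(c)$ be the largest of the values $Q_j(c,\xi_j)$ that satisfy $Q_j(c,\xi_j)\ge\theta_j$, or $-\infty$ if there is none. Then $Y(c)$ has the law of $c+Z$, with values below $\theta_0$ replaced by $-\infty$.*

*Proof.* For $y\in I_j$, we have $Y(c)<y$ exactly when $Q_j(c,\xi_j)<y$ and $Q_i(c,\xi_i)<\theta_i$ for all $i>j$. By (4) and (5), this has probability $F(y-c)$. □

Call a pair $(u,d)$ of level $j$ a *ghost* if $Q_j(s,\xi(u,d))\ge\theta_j$. A pair that fires with $G(u,d)=s$ is a ghost. Ghosts occur independently of each other and of $h$.

**Lemma 2.** *The subtree of a fixed node of level $j$ contains at most $K2^{-j}\le2H/W_j$ ghosts in expectation. The whole forest contains at most $2H$ in expectation.*

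*Proof.* By (4) and (2), a pair of level $i$ is a ghost with probability at most $1-F(\theta_i-s)\le K/(2n2^i(i+1)^2)$. The subtree has $n2^{i-j}$ such pairs, and $\sum_{i\ge0}(i+1)^{-2}<2$. The remaining claims follow from (3). □

## V. Efficient Reverse Top-K Query with RTK-Trie

### A. RTK-Trie

The structure is computed from $h$ and the marks alone, so it is $\epsilon$-DP by Theorem 1.

**Build.** Let $S(u)$ be the set of documents with a mark at a proper descendant of $u$. A node $u$ is a *cell* if $|S(u)|\le K$ and no proper ancestor has this property. Every path contains exactly one cell, because $S(u)$ is empty at level $J$. For each cell, rank the documents by their largest mark in its subtree. The *list* of the cell consists of the first $K$ of them, or all of them if fewer than $K$ have such a mark.

**Compress.** Let $U$ be the set of cells with nonempty lists. Call a node *internal* if its subtree contains at least two members of $U$. Store the forest consisting of all roots and both children of every internal node. Each leaf of this forest has at most one member of $U$ in its subtree, and stores that member's list if there is one.

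To store a list of $a$ documents, cut $[n]$ into consecutive blocks of $\lfloor K/a\rfloor$ identifiers, the last possibly shorter. Record only $a$ and the blocks that meet the list. Mark values are discarded.

**Query.** Follow the path of $t$ until it reaches a leaf of the stored forest. Return all documents in the blocks recorded there. They number at most $a\lfloor K/a\rfloor\le K$.

For a node $u$ of level $j$ and $y\in I_j$, define

$$A(u,y)=\{d:\ (v,d)\text{ fires and }X(v,d)\ge y\text{ for some }v\text{ in the subtree of }u\}.$$

A firing pair that is pruned has a mark of larger value among its descendants. Thus $A(u,y)$ is also the set of documents with a mark of value at least $y$ in the subtree of $u$.

**Lemma 3.** *If $y\in I_j$ and $|A(u_j(t),y)|\le K$, then $A(u_j(t),y)\subseteq\mathrm{Ans}(t)$.*

*Proof.* Write $A=A(u_j(t),y)$ and assume $A\neq\emptyset$. Since $S(u_j(t))\subseteq A$, the cell $u$ on the path of $t$ is $u_j(t)$ or an ancestor of it.

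If $u=u_j(t)$, then $A$ is an initial segment of the ranking at $u$ with at most $K$ members, so it lies in the list. Otherwise $A\subseteq S(u)$, and $S(u)$ is such an initial segment, because marks at deeper levels have larger values.

In both cases $u\in U$. Cells form an antichain, so $u$ is not internal. The query therefore stops at $u$ or at an ancestor of $u$, and that leaf stores the list of $u$. □

### B. Theoretical Analysis of Space and Time

**Theorem 2.** *Suppose $H_s\le H$. The expected size of RTK-Trie is $O(H\log(2n/K)+D)$ bits, and the expected query time for each fixed term is $O(K)$. A corpus with $N$ nonzero entries is processed in $O((N+H)D)$ expected operations.*

*Proof.* *Lists.* A document in the list of $u$ either has a ghost in the subtree of $u$, or has count above $s$ for a term whose path contains $u$. The length of the list is thus at most the number of ghosts in the subtree plus the sum of $\min\{K,n_s(t)\}$ over those terms. Cells have disjoint subtrees, so the expected total length is at most $H_s+2H\le3H$.

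For a list of length $a$ there are at most $3na/K$ blocks, of which at most $a$ are recorded. Write $a$, the number of recorded blocks, and the gaps between them in the Elias gamma code, which uses at most $1+2\log_2x$ bits for a positive integer $x$. By concavity this takes $O(a\log(2n/K))$ bits. Decoding takes $O(K)$ time.

*Forest.* A *witness* is a ghost, or a term $t$ with $n_s(t)\ge1$, located at $u_J(t)$. There are at most $H$ witness terms. Each member of $U$ has a witness in its subtree, so each internal node has two.

Consider pairs of witnesses that lie in the subtree of a common node of level $j$. By (3), Lemma 2 and independence, the expected numbers of term–term, term–ghost and ghost–ghost pairs are at most $H^2/W_j$, $2H^2/W_j$ and $2H^2/W_j$. Since $W_j$ doubles at each level, the expected number of internal nodes is at most

$$\sum_j\min\{W_j,\,5H^2/W_j\}=O(H).$$

There are also $W_0<2H/K$ roots.

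A bit vector can be stored in linear space with constant-time rank and select operations [20]. Store the forest in level order, with one bit per node indicating whether it is internal. The children of the $i$-th internal node have positions $W_0+2i-1$ and $W_0+2i$. Concatenate the codes of the leaves, each preceded by a bit indicating whether it is empty, and mark their starting positions in a second bit vector. The multiplier $\mu$ takes $D$ bits. This proves the size bound.

*Query time.* Each step down the forest takes constant time. The node $u_j(t)$ is internal only if its subtree contains a witness other than $t$. This has probability at most $4H/W_j\le4K2^{-j}$. The expected number of steps is therefore $O(\log(2K))$.

*Construction.* At most $N(J+1)$ pairs have $G(u,d)>s$. Enumerate them in one trie per document and sample them directly. At a given level, the other pairs fire independently with a common probability. Generate them by geometric skips over all pairs of the level, discarding pairs already treated, and draw their values conditioned on firing. By Lemma 2 this takes $O(H+D)$ skips in expectation, each followed by a trie search or insertion of cost $O(D)$. Pruning, merging the tries and selecting the lists take time linear in the total size of the tries and the stored forest. □

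### C. Theoretical Analysis of Accuracy

Define $\psi(x)=x(3+\ln(1/x))^3$ for $0<x\le1$, and $\psi(x)=27$ for $x>1$. This function is nondecreasing, and $\psi(x)=O(\sqrt x)$.

**Theorem 3.** *Suppose $H_s\le H$. Fix a term $t$ and ranks $1\le r\le k\le K$, and put*

$$m=K-k+1,\qquad R=\frac1m\sum_{i>k}e^{-\epsilon(c_r-c_i)},\qquad \rho=\frac nK\,e^{-\epsilon(c_r-s)}.$$

*Then*

$$\Pr[d_r\notin\mathrm{Ans}(t)]\le\psi(R)+\frac{4K}m\,\psi(\rho).\tag{6}$$

The first term accounts for competition among the documents of $t$. The second accounts for compressing the dictionary.

*Proof.* We may assume $R,\rho\le1$. For each rank $i$, let $Y_i$ be the variable $Y(c_i)$ of Lemma 1, formed from the numbers $\xi(u_j(t),d_i)$. Its conditional law does not depend on $h$. Hence $Y_r$ is independent of $h$ and the random numbers of all other documents, taken together.

Condition on $Y_r=y\in I_j$ and put $u=u_j(t)$. Since $G(u,d_r)\ge c_r$ and $Q_j$ is monotone, $X(u,d_r)\ge y$. So $d_r\in A(u,y)$. If $d_r$ is missed, Lemma 3 gives $|A(u,y)|\ge K+1$. Then the number $P$ of documents of rank greater than $k$ in $A(u,y)$ is at least $m$.

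Let $d_i$ be such a document, through a firing pair $(v,d_i)$. There are three cases, according to what attains the maximum in $G(v,d_i)$.

1. The floor $s$ attains it. Then $(v,d_i)$ is a ghost in the subtree of $u$.
2. A term $t'\ne t$ with $f(t',d_i)>s$ attains it. Then $u_j(t')=u$.
3. The term $t$ attains it. Then $v$ lies on the path of $t$, and $Y_i\ge y$.

We bound the expected contribution of each case to $\min\{K,P\}$. Case 1 contributes at most $K2^{-j}$ by Lemma 2. By (3), case 2 contributes at most

$$\sum_{t'\ne t}\frac2{W_j}\min\{K,n_s(t')\}\le2K2^{-j}.$$

By Lemma 1 and (2), case 3 contributes at most $\sum_{i>k}e^{-\epsilon(y-c_i)}=mRe^{-\epsilon(y-c_r)}$.

When $j=J$ we can say more. Case 2 is impossible because $h$ is a bijection. In case 1 we have $v=u$ and $Q_J(s,\xi(u,d_i))\ge y$, so the contribution is at most $ne^{-\epsilon(y-s)}$. This is at most $K2^{-l}$ whenever $y\ge\theta_l$.

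Markov's inequality now gives, for every integer $l\ge0$ and every $y\in[\theta_l,\theta_{l+1})$,

$$\Pr[d_r\text{ is missed}\mid Y_r=y]\le\frac{3K}m2^{-l}+\min\{1,Re^{-\epsilon(y-c_r)}\}.$$

By Lemma 1 and (2), $\Pr[Y_r=-\infty]\le\rho/2$ and $\Pr[Y_r<\theta_{l+1}]\le\rho\,2^l(l+2)^2$. Therefore

$$\Pr[d_r\text{ is missed}]\le\frac\rho2+\frac{3K}m\sum_{l\ge0}\min\{2^{-l},\rho(l+2)^2\}+E\min\{1,Re^{-\epsilon Z}\}.$$

Direct integration shows that the last term equals $R(\frac34+\frac12\ln\frac1R)$, which is at most $\psi(R)$.

Splitting the sum at $l^*=\lfloor\log_2(1/\rho)\rfloor$ bounds it by $\rho(l^*+3)^3/3+2\rho$. With $\Lambda=3+\ln(1/\rho)\ge3$, we have $(l^*+3)^3\le(\Lambda/\ln2)^3\le3.01\Lambda^3$. The first two terms thus total at most $(K/m)\rho(3.01\Lambda^3+6.5)\le(4K/m)\psi(\rho)$. □

**Corollary 1.** *Suppose $H_s\le H$. Let $k\le K$, $m=K-k+1$ and $0<\gamma<1$. A document with $f(t,d)\ge\max\{s,c_{k+1}\}+g$ is returned with probability at least $1-\gamma$, provided that*

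$$\epsilon g\ge\ln\frac n{m\gamma}+3\ln\ln\frac{eK}{m\gamma}+10.$$

*Proof.* The document has rank at most $k$. Put $\lambda=\ln(eK/(m\gamma))\ge1$. Then $R\le R_0:=\gamma e^{-10}\lambda^{-3}$ and $\rho\le\rho_0:=(m/K)R_0$. Moreover,

$$3+\ln(1/R_0)\le3+\ln(1/\rho_0)=12+\lambda+3\ln\lambda\le13\lambda.$$

So (6) is at most $5\cdot13^3e^{-10}\gamma<\gamma$. □

At most $H$ pairs $(t,d)$ satisfy the hypothesis of the corollary. Replacing $\gamma$ by $\gamma/H$ therefore covers all terms simultaneously, including adaptively chosen ones.

We now turn to the count model of [1, Theorem 4].

**Theorem 4.** *Suppose $H_s\le H$, the counts of $t$ are $c_i=L/(iq)$, and $s\le c_K/2$. If $B=\epsilon c_K\ge4\ln(n/K)$, then*

$$E_{CR}\ge1-C/B$$

*for an absolute constant $C$.*

*Proof.* For $a=1,\dots,K$, apply Theorem 3 with $r=K+1-a$ and $m=\lceil a/2\rceil$, so that $k=K+1-m\ge r$. Every $i>k$ satisfies $i-r\ge(a+1)/2$ and

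$$\epsilon(c_r-c_i)=\frac{BK(i-r)}{ri}\ge\frac{B(i-r)}i.$$

Put $\kappa=B/(2K)$. The right side is at least $\kappa(i-r)$ for $i\le2K$, and at least $B/2$ for $i>2K$. Put $\rho_0=(n/K)e^{-B/2}\le e^{-B/4}$. Summing the geometric series with $1-e^{-\kappa}\ge\kappa e^{-\kappa/2}$ gives

$$R\le\frac{2e^{-\kappa a/2}}{\kappa a}+\frac{2K}a\rho_0.$$

Also $\rho\le\rho_0$, because $c_r-s\ge c_K/2$.

Using $\psi(x)=O(\sqrt x)$ and then $\min\{1,x\}\le\sqrt x$, the probability of missing $d_r$ is

$$O\Big(\frac{e^{-\kappa a/4}}{\sqrt{\kappa a}}+\min\Big\{1,\frac Ka\sqrt{\rho_0}\Big\}\Big)=O\Big(\frac{e^{-\kappa a/4}}{\sqrt{\kappa a}}+\sqrt{\frac Ka}\,e^{-B/16}\Big).$$

Sum over $a$. The first terms total at most $\int_0^\infty(\kappa x)^{-1/2}e^{-\kappa x/4}dx=2\sqrt\pi/\kappa$. The second terms total at most $2Ke^{-B/16}$. Both are $O(K/B)$. □

**Remarks.**

*Comparison with [1].* The proof there takes the noise variance of a cell to be $O(L/w)$. For a Count Sketch, this means that the squared counts of the other terms in each document sum to $O(L)$. Under that assumption, $s=c_K/2$ gives

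$$H_s=O(K+nK^2q^2/L).$$

Condition (1) implies $z\eta^2\ge4(n-\alpha K)$ and $w\ge4\eta^2K^2q^2/L$. For $n\ge2\alpha K$, it therefore requires $zw\alpha K=\Omega(nK^3q^2/L)$ entries, whatever width is chosen. RTK-Trie saves a factor $K$ in the term that grows with $n$, while adding privacy. If privacy is not needed, letting $\epsilon\to\infty$ drives its cover rate to $1$ with the same bounds on size and time.

*Integer counts.* For $\epsilon\le1$, rounding the Zipf counts down changes $R$ and $\rho$ by a factor of at most $e$. Theorem 4 then holds with a larger $C$.

*Choosing $H$ privately.* The quantity $H_s$ has sensitivity $1$. At an extra privacy cost $\epsilon'$, one can take $H=H_s+\mathrm{Lap}(1/\epsilon')$, raised to at least $\max\{K,1/\epsilon'\}$ and then capped at $K|\mathcal T|$. Let $\nu=\max\{1,H_s/H\}$. In the proofs above, the bounds on list lengths, witness terms and collisions grow by at most the factor $\nu$. We have $\nu\le2$ unless the noise is below $-H_s/2$, and always $\nu\le\max\{1,\epsilon'H_s\}$. By (2), $E\nu\le3$. So (6) holds with $12$ in place of $4$, and Theorem 2 holds with $H_s+K+1/\epsilon'$ in place of $H$.

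## VI. Lower Bounds

The first two bounds apply to $\epsilon$-DP mechanisms that return at most $K$ documents, regardless of their space or time. Their hard corpora contain a single term, so $H_s\le K$.

### A. Cover Rate

**Theorem 5.** *Let $\epsilon\le1$, $n\ge2K$, $c_i=L/(iq)$ and $B=\epsilon c_K$. For every $\epsilon$-DP mechanism, some assignment of these counts to the documents gives*

$$E_{CR}\le\frac14+\frac{Ke^{2+8B}}{n-K}.$$

*If $1\le B\le K$, some assignment gives $E_{CR}\le1-e^{-10}/(4B)$.*

In particular, a cover rate of $1/2$ requires $B\ge\frac18\ln(n/K)-O(1)$.

*Proof.* Assign the counts by a uniformly random permutation. Let $p_i$ be the probability that the document of rank $i$ is returned, so $\sum_ip_i\le K$. Exchanging the counts of ranks $i<i'$ takes $2\lceil c_i-c_{i'}\rceil$ neighbor steps. Hence

$$p_{i'}\ge e^{-2-2\epsilon(c_i-c_{i'})}p_i.\tag{7}$$

For $K/4\le i\le K$ we have $\epsilon c_i\le4B$. Summing (7) over $i'>K$ gives $p_i\le Ke^{2+8B}/(n-K)$. The ranks below $K/4$ contribute at most $1/4$ to the cover rate, which proves the first claim.

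For the second claim, let $a=\lceil K/(2B)\rceil$ and pair rank $K+1-l$ with rank $K+l$ for $1\le l\le a$. Since $2a-1\le2K/B$ and $K+1-a\ge K/2$,

$$\epsilon(c_{K+1-l}-c_{K+l})\le\frac{B(2a-1)}{K+1-a}\le4.$$

By (7), $1-p_{K+1-l}+p_{K+l}\ge e^{-10}$. Let $\Delta=\sum_{i\le K}(1-p_i)$ be the expected number of misses. Then $\sum_{i>K}p_i\le\Delta$, so summing over $l$ gives $2\Delta\ge ae^{-10}$. Thus $\Delta/K\ge e^{-10}/(4B)$. □

### B. Margin

Fix $k\le K$ and $m=K-k+1$. For a mechanism, let $\gamma(g)$ be the supremum of its miss probability over single-term corpora and documents with count at least $\max\{s,c_{k+1}\}+g$.

**Theorem 6.** *Let $n\ge8K$. If an $\epsilon$-DP mechanism has $\gamma(g')\le m/K$ for some $g'>0$, then for every integer $g\ge1$,*

$$\gamma(g)\ge\min\Big\{\frac12,\ \frac n{16m}e^{-\epsilon(g+1)}\Big\}.$$

For such mechanisms, a miss probability $\gamma<1/2$ needs $\epsilon g\ge\ln(n/(m\gamma))-\ln16-\epsilon$. For $\epsilon\le1$, Corollary 1 matches this up to its doubly logarithmic term and an additive constant.

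*Proof.* Give $k-1$ documents the count $s+g'$ and all others the count $s$. The expected number of other documents returned is at most $K-(k-1)(1-m/K)\le2m$. So one of them, $d$, is returned with probability $p_0\le4m/n\le1/2$.

Let $p_i$ be the probability of returning $d$ after its count is raised by $i$. Then $\gamma(g)\ge1-p_g$, and we are done if $p_g\le1/2$. Otherwise let $i<g$ be the last index with $p_i\le1/2$. Privacy gives

$$\frac12<p_{i+1}\le e^{\epsilon(i+1)}\frac{4m}n,\qquad 1-p_g\ge\frac12e^{-\epsilon(g-i)}.$$

Eliminating $e^{\epsilon i}$ proves the claim. □

### C. Space

The last bound needs no privacy. It adapts the counting argument for approximate membership [11].

**Theorem 7.** *Let $n\ge12K$, $k\le K$, $V\le|\mathcal T|$, $H=Vk$ and $c>s$. Consider the corpora in which each of $V$ fixed terms has count $c$ in exactly $k$ documents and all other counts vanish, so that $H_s=H$. Suppose a structure returns at most $K$ documents per query, and returns each document containing the query term with probability at least $3/4$. Then on one of these corpora its expected size is at least*

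$$\frac H8\log_2\frac n{6K}-1\ \text{ bits.}$$

*Proof.* Choose the $k$ documents of each term uniformly and independently, and call the resulting $H$ term–document pairs *planted*. Let $\bar S$ be the expected size. By two applications of Markov's inequality, with probability at least $1/4$ the size is at most $4\bar S$ and at least $j=\lceil H/2\rceil$ planted pairs are returned. Fix all coins of the construction and query algorithms so that this remains true over the random corpus.

There are fewer than $2^{4\bar S+1}$ stored strings of that size. Each determines at most $VK$ returned pairs. Any $j$ given pairs are all planted with probability at most $(k/n)^j$. A union bound gives

$$\frac14\le2^{4\bar S+1}\binom{VK}j\Big(\frac kn\Big)^j\le2^{4\bar S+1}\Big(\frac{2eK}n\Big)^j\le2^{4\bar S+1}\Big(\frac{6K}n\Big)^{H/2}.$$

Taking logarithms finishes the proof. □

## VII. Conclusion

RTK-Trie answers the reverse top-$K$ document query under pure differential privacy with one hash function. Given a bound on the size of the truncated inverted index, its expected space matches the non-private lower bound, apart from the hash seed and a constant factor, when $n\ge12K$. In the Zipf model it replaces the constant cover rate of [1] by $1-O(1/(\epsilon c_K))$ for $\epsilon c_K\ge4\ln(n/K)$, and Theorem 5 gives the range in which this is tight.

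Unlike RTK-Sketch, the compressed structure is static and returns identifiers without counts. Our results are theoretical and assume exact sampling during construction. Supporting updates in the same space, and deciding whether the doubly logarithmic term in Corollary 1 is necessary, remain open.
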